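# A SHORT PROOF OF THE JOINT ASYMPTOTIC NORMALITY OF KERNEL CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Salha showed that Samanta's kernel estimator of a conditional quantile, evaluated at two distinct points, is asymptotically normal with independent components. The setting is an i.i.d. sample from a smooth density that is positive at the target quantiles, a centred kernel density with bounded variation and finite variance, and an undersmoothing bandwidth. We give a short proof under the same conditions, for any finite number of points. The distribution function of the estimator is enclosed between two orthant probabilities of one sum of independent vectors, and a single integral gives the whole covariance matrix. No limit theorem for a density estimator or for the estimated conditional distribution function is needed.*

**Keywords:** *Conditional quantile, kernel estimator, monotone estimating equation, joint asymptotic normality.*

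**MSC:** *primary 62G08, secondary 62G20, 62E20.*

## 1. Introduction

Conditional quantiles describe how the whole distribution of a response $Y$ changes with a predictor $X$. To compare estimated quantiles at several values of the predictor, one needs their joint distribution.

Samanta [9] estimated conditional quantiles by inverting a kernel estimator $F_n(y\mid x)$ of the conditional distribution function. Normality results for dependent data are given in [1] and [3], and for extreme levels in [4]. Salha [8, Theorem 6] obtained the joint limit at two points by the method that Schuster [10] used for regression. That proof establishes a four-dimensional limit theorem for the numerators and denominators of $F_n$, applies the delta method, and expands $F_n$ around the true quantile. It then needs the consistency of a conditional density estimator at a random point, which is quoted from [9].

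The last step can be avoided by a classical device: the position of the root of a monotone function is determined by the sign of the function at nonrandom points. See Huber [7] and Serfling [11, Sections 2.3.3 and 7.2.2]. Kernel-weighted estimating equations are also classical; see Härdle [5]. The convexity method of Hjort and Pollard [6] is another way around a consistency proof. It requires a remainder estimate and an argmin lemma in addition to a central limit theorem for the score.

The closest argument that we know is Merai's [12, Theorems 2.1 and 2.3]. It treats a recursive version of the estimator at one point, with a compactly supported kernel in $x$ and somewhat different smoothness conditions. It proves that the denominator of $F_n$ is consistent, finds the variance of the centred numerator term by term, and obtains a limit theorem for $F_n(y\mid x)$ by Slutsky's theorem. It extends this theorem to a moving $y$, and concludes by monotonicity and a second use of Slutsky's theorem. Our proof shares with it the monotonicity device, the use of a centred numerator and the standard bias calculation. We claim none of these as new.

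The simplification here comes from two changes.

1. Only the *sign* of $F_n(y\mid x)-\alpha$ is used, so the denominator is discarded before any limit is taken. This removes the analysis of the denominator, the limit theorems for $F_n$, the delta method and Slutsky's theorem. Even the probability that the denominator vanishes does not have to be estimated.
2. The second moments are not expanded. All variances and covariances are values of one integral, whose limit follows by dominated convergence. This replaces the separate applications of Bochner's theorem, and it covers kernels with unbounded support.

Section 2 defines the estimator. Section 3 lists the conditions, two textbook theorems and one lemma. The main result is proved in Section 4, and Section 5 applies the argument to prediction intervals. The lemma is proved in the Appendix.

## 2. Basic Definitions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with density $f$ and distribution function $F$. Write $g(x)=\int f(x,v)\,dv$ and $F^{(i,j)}=\partial^{i+j}F/\partial x^i\partial y^j$. Integrals without limits are over $\mathbf R$. As in [8], we work with the smooth version of the density, so that

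$$f=F^{(1,1)},\qquad F^{(1,0)}(x,y)=\int_{-\infty}^y f(x,v)\,dv .$$

Fix $0<\alpha<1$.

**Definition 1.** For $g(x)>0$, put $f(y\mid x)=f(x,y)/g(x)$ and $F(y\mid x)=F^{(1,0)}(x,y)/g(x)$. The conditional quantile $q_\alpha(x)$ is the solution $y$ of $F(y\mid x)=\alpha$.

**Definition 2.** Given a probability density $\phi$ with distribution function $\Phi$, and a bandwidth $a_n>0$, put

$$g_n(x)=\frac1{na_n}\sum_{j=1}^n\phi\Big(\frac{x-X_j}{a_n}\Big),\qquad B_n(x,y)=\frac1{na_n}\sum_{j=1}^n\phi\Big(\frac{x-X_j}{a_n}\Big)\Phi\Big(\frac{y-Y_j}{a_n}\Big).$$

If $g_n(x)>0$, then $F_n(y\mid x)=B_n(x,y)/g_n(x)$ is a continuous distribution function in $y$. The estimator $q_{\alpha,n}(x)$ is any measurably chosen solution $y$ of $F_n(y\mid x)=\alpha$. If $g_n(x)=0$, it is given an arbitrary value.

## 3. Preliminary Theorems and Lemma

The conditions are those of [8], with the same numbering.

1. The derivatives $F^{(1,2)}$, $F^{(2,0)}$, $F^{(2,1)}$ and $F^{(3,0)}$ exist and are bounded.
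2. The marginal density has derivatives $g^{(i)}(x)=\int \partial^i f(x,v)/\partial x^i\,dv$, $i=1,2$.
3. The functions $g^{(2)}$ and $h(x)=\int|\partial f(x,v)/\partial x|\,dv$ are bounded.
4. The solution $q_\alpha(x)$ in Definition 1 is unique.
5. The kernel $\phi$ has bounded variation on $\mathbf R$.
6. $\int u\,\phi(u)\,du=0$.
7. $\int u^2\phi(u)\,du<\infty$.
8. $a_n=n^{-\delta}$ with $1/5<\delta<1/4$.

Condition 5 is used only through two consequences: $M=\sup\phi<\infty$, and $\phi(u)\to0$ as $|u|\to\infty$. (The limits at $\pm\infty$ exist, and they vanish because $\phi$ is integrable.) Condition 8 is used only through

$$na_n\to\infty,\qquad na_n^5\to0. \tag{1}$$

**Theorem 1 (Continuity and portmanteau theorems).** For random vectors $\mathbf Z_n,\mathbf Z$ in $\mathbf R^k$, the following are equivalent:

- $\mathbf Z_n\xrightarrow{D}\mathbf Z$;
- $Ee^{i\mathbf c^T\mathbf Z_n}\to Ee^{i\mathbf c^T\mathbf Z}$ for every $\mathbf c\in\mathbf R^k$;
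- $P(\mathbf Z_n\in A)\to P(\mathbf Z\in A)$ for every Borel set $A$ with $P(\mathbf Z\in\partial A)=0$.

**Proof.** See [2, Section 29]. ∎

**Theorem 2 (Central limit theorem for small summands).** Let $\mathbf S_n$ be the sum of $n$ independent copies of a random vector $\mathbf W_n$ in $\mathbf R^k$. Suppose that $|\mathbf W_n|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, that $nE\mathbf W_n\to\mathbf m$, and that $nE\mathbf W_n\mathbf W_n^T\to\Sigma$. Then $\mathbf S_n\xrightarrow{D}N(\mathbf m,\Sigma)$.

**Proof.** For $\eta=\mathbf c^T\mathbf W_n$ we have $E|e^{i\eta}-1-i\eta+\eta^2/2|\le E|\eta|^3\le|\mathbf c|\varepsilon_nE\eta^2=o(1/n)$. Hence

$$Ee^{i\mathbf c^T\mathbf S_n}=\Big(1+\frac{i\mathbf c^T\mathbf m-\frac12\mathbf c^T\Sigma\mathbf c+o(1)}{n}\Big)^n\to e^{i\mathbf c^T\mathbf m-\frac12\mathbf c^T\Sigma\mathbf c},$$

and Theorem 1 applies. ∎

Now fix distinct points $x_1,\dots,x_k$ with $g(x_r)>0$, and a vector $\mathbf t\in\mathbf R^k$. For $r=1,\dots,k$, put

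$$b_n=(na_n)^{1/2},\qquad q_r=q_\alpha(x_r),\qquad y_{nr}=q_r+t_r/b_n,$$

$$\psi_{nr}(v)=\Phi\Big(\frac{y_{nr}-v}{a_n}\Big)-\alpha,\qquad W_{nr}=\frac1{b_n}\,\phi\Big(\frac{x_r-X}{a_n}\Big)\psi_{nr}(Y).$$

**Lemma 1.** Under Conditions 1–7 and (1), for $r,s=1,\dots,k$:

i. $nE\,W_{nr}\to m_r:=t_r\,f(x_r,q_r)$.

ii. $nE\,W_{nr}W_{ns}\to\Sigma_{rs}:=\mathbf 1\{r=s\}\,\alpha(1-\alpha)\,g(x_r)\int\phi^2(u)\,du$.

## 4. Main Result

**Theorem 3.** Assume Conditions 1–8, or more generally Conditions 1–7 and (1). Let $x_1,\dots,x_k$ be distinct points with $g(x_r)>0$ and $f(x_r,q_\alpha(x_r))>0$. Then

$$\mathbf T_n:=(na_n)^{1/2}\big(q_{\alpha,n}(x_r)-q_\alpha(x_r)\big)_{r=1}^k\xrightarrow{D}N(\mathbf 0,\mathbf B),$$

where $\mathbf B$ is diagonal with entries

$$B_{rr}=\frac{\alpha(1-\alpha)\int\phi^2(u)\,du}{g(x_r)\,f^2(q_\alpha(x_r)\mid x_r)}.$$

Theorem 6 of [8] is the case $k=2$ under Condition 8. Its statement is misprinted with the factor $(na_n)^{-1/2}$. The centring and scaling above are those of the last display of its proof.

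**Proof.** Fix $\mathbf t\in\mathbf R^k$, and let $\mathbf S_n$ have the coordinates

$$S_{nr}=b_n\{B_n(x_r,y_{nr})-\alpha g_n(x_r)\}.$$

Reading inequalities between vectors coordinatewise, we have

$$P(\mathbf S_n>\mathbf 0)\le P(\mathbf T_n\le\mathbf t)\le P(\mathbf S_n\ge\mathbf 0). \tag{2}$$

Indeed, if $g_n(x_r)>0$, then $S_{nr}$ has the sign of $F_n(y_{nr}\mid x_r)-\alpha$. Since $F_n(\cdot\mid x_r)$ is nondecreasing,

$$S_{nr}>0\ \Longrightarrow\ q_{\alpha,n}(x_r)\le y_{nr}\ \Longrightarrow\ S_{nr}\ge0 .$$

If $g_n(x_r)=0$, then $S_{nr}=0$ and both implications are trivial.

The vector $\mathbf S_n$ is the sum of $n$ independent copies of $(W_{n1},\dots,W_{nk})^T$, and $|W_{nr}|\le M/b_n\to0$. By Lemma 1 and Theorem 2, $\mathbf S_n\xrightarrow{D}\mathbf m-\mathbf Z$, where $\mathbf Z\sim N(\mathbf 0,\Sigma)$. Each $Z_r$ has positive variance, so the limit puts no mass on the coordinate hyperplanes. By Theorem 1, the outer terms of (2) have the same limit, and therefore

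$$P(\mathbf T_n\le\mathbf t)\to P(\mathbf Z\le\mathbf m)=P\Big(\frac{Z_r}{f(x_r,q_r)}\le t_r,\ r=1,\dots,k\Big).$$

The matrix $\Sigma$ is diagonal and does not depend on $\mathbf t$, and $\Sigma_{rr}/f^2(x_r,q_r)=B_{rr}$. So the right side is the distribution function of $N(\mathbf 0,\mathbf B)$ at $\mathbf t$. ∎

## 5. Application

The prediction intervals in [8] have the form $(q_{\alpha_1,n}(x),q_{\alpha_2,n}(x))$. The same proof gives the joint limit of their endpoints, which is the conditional analogue of the familiar result for sample quantiles [6, Section 3B].

**Corollary 1.** Assume Conditions 1–7 and (1). Let $0<\alpha_1<\alpha_2<1$, $g(x)>0$ and $f(x,q_{\alpha_r}(x))>0$ for $r=1,2$. Then $(na_n)^{1/2}\big(q_{\alpha_r,n}(x)-q_{\alpha_r}(x)\big)_{r=1,2}$ converges in distribution to a centred normal vector with covariances

$$\frac{\{\min(\alpha_r,\alpha_s)-\alpha_r\alpha_s\}\int\phi^2(u)\,du}{g(x)\,f(q_{\alpha_r}(x)\mid x)\,f(q_{\alpha_s}(x)\mid x)}.$$

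**Proof.** Take $x_1=x_2=x$, and use the level $\alpha_r$ in coordinate $r$. Inequality (2) and Lemma 1(i) are proved one coordinate at a time, so they still hold. By dominated convergence, the integral (5) in the Appendix now tends to

$$\int\phi^2(u)\,du\int(\mathbf 1\{v<q_r\}-\alpha_r)(\mathbf 1\{v<q_s\}-\alpha_s)f(x,v)\,dv=\{\min(\alpha_r,\alpha_s)-\alpha_r\alpha_s\}\,g(x)\int\phi^2(u)\,du.$$

With this value of $\Sigma_{rs}$, the proof of Theorem 3 gives the limit $(Z_r/f(x,q_r))_{r=1,2}$. ∎

## 6. Conclusion

Under the conditions of [8], joint asymptotic normality follows from the sign inequality (2), two moment limits and the elementary central limit theorem. The argument covers any finite number of points, any measurable choice of root, and all bandwidths satisfying (1).

## 7. Appendix

**Proof of Lemma 1.** Write $a=a_n$ and $b=b_n$. By (1), $a\to0$, $b\to\infty$ and $ba^2\to0$. In both parts we substitute $x_r-au$ for the value of $X$.

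**i.** Put $H(x,y)=F^{(1,0)}(x,y)-\alpha g(x)$. Then $H(x_r,q_r)=0$ and $\partial H/\partial y=f$. Since $\Phi((y-v)/a)=\int\phi(w)\mathbf 1\{v\le y-aw\}\,dw$, Fubini's theorem gives

$$nE\,W_{nr}=b\iint\phi(u)\,\psi_{nr}(v)\,f(x_r-au,v)\,dv\,du=b\iint\phi(u)\phi(w)\,H(x_r-au,\,y_{nr}-aw)\,du\,dw. \tag{3}$$

By Taylor's formula and Conditions 6 and 7, any function $p$ with a bounded second derivative satisfies

$$\Big|\int\phi(u)\,p(z-au)\,du-p(z)\Big|\le\frac{a^2}{2}\,\sup|p''|\int u^2\phi(u)\,du .$$

The derivatives $\partial^2H/\partial x^2=F^{(3,0)}-\alpha g^{(2)}$ and $\partial^2H/\partial y^2=F^{(1,2)}$ are bounded, by Conditions 1–3. Applying the inequality to each variable of $H$ in (3), we get

$$nE\,W_{nr}=b\,H(x_r,\,q_r+t_r/b)+O(ba^2)\to t_r\,f(x_r,q_r).$$

**ii.** Since $na/b^2=1$,

$$nE\,W_{nr}W_{ns}=\iint\phi(u)\,\phi\Big(u+\frac{x_s-x_r}{a}\Big)\psi_{nr}(v)\psi_{ns}(v)\,f(x_r-au,v)\,dv\,du. \tag{4}$$

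Integrating $\partial f/\partial x$ between $x_r$ and $x_r-au$ gives

$$\int|f(x_r-au,v)-f(x_r,v)|\,dv\le a|u|\sup h .$$

As $|\psi_{nr}\psi_{ns}|\le1$, replacing $f(x_r-au,v)$ by $f(x_r,v)$ changes (4) by at most $aM\sup h\int|u|\phi(u)\,du$. This tends to zero by Conditions 3 and 7. It remains to find the limit of

$$\iint\phi(u)\,\phi\Big(u+\frac{x_s-x_r}{a}\Big)\psi_{nr}(v)\psi_{ns}(v)\,f(x_r,v)\,dv\,du. \tag{5}$$

The integrand is dominated by the integrable function $M\phi(u)f(x_r,v)$. If $r\ne s$, its second factor tends to zero for every $u$, so (5) tends to zero. If $r=s$, we use $\psi_{nr}(v)\to\mathbf 1\{v<q_r\}-\alpha$ for $v\neq q_r$, which holds because $y_{nr}\to q_r$ and $a\to0$. Since $\int_{-\infty}^{q_r}f(x_r,v)\,dv=\alpha g(x_r)$, the limit of (5) is then

$$\int\phi^2(u)\,du\int(\mathbf 1\{v<q_r\}-\alpha)^2f(x_r,v)\,dv=\alpha(1-\alpha)\,g(x_r)\int\phi^2(u)\,du .\qquad∎$$
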